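\documentclass[12pt,letterpaper]{article}
\usepackage{times,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[totalwidth=437pt,totalheight=664pt]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mal}{\stackrel{\mbox{\tiny$\bullet$}}{}}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\E}{\mathscr E}
\newcommand{\G}{\mathscr G}
\newcommand{\U}{\mathscr U}
\newcommand{\V}{\mathscr V}
\newcommand{\J}{\mathscr J}
\newcommand{\FF}{\mathbf F}
\newcommand{\GG}{\mathbf G}
\newcommand{\til}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The value of foreseeing the factor in models with\\ conditionally independent increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
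\maketitle

\begin{abstract}
In the models with conditionally independent increments of Kallsen and Muhle-Karbe, an investor with power utility gains nothing from learning the path of the factor process in advance. We study how much of this survives if relative risk aversion may vary in an interval $[p_1,p_2]$ with $0<p_1<p_2<\infty$. We consider the worst-case multiple of the initial capital that an ordinary investor needs to match an informed one whose terminal wealth is capped at $e^k$ times her endowment. For continuous prices, this multiple is of exact order $k$ as $k\to\infty$. With jumps it is at most $\exp(C\log^{10}k)$, for any number of assets. If $p_1<1$, it is at least $\exp(\frac1{20}\log^2k)$, so that no polynomial bound is possible.\\

Key words: utility maximization, conditionally independent increments, value of information, decoupling
\end{abstract}

\section{Introduction}

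A basic question in portfolio choice is how much an investor has to know about future investment opportunities. If returns are independent over time and utility is of power or logarithmic type, she can ignore them altogether. For other preferences this is generally false (cf.\ \cite{mossin}).

Kallsen and Muhle-Karbe \cite{kmk} extended the positive result for power utility to returns whose increments are independent only conditionally on a factor process. Building on an idea from \cite{gr}, they reveal the entire path of the factor at time zero, solve the resulting problem, and find that the solution makes no use of the extra information. \v{C}ern\'y and Ruf \cite{cr} have recently removed several technical hypotheses from this theorem, again for power utility.

For any other utility function, conditioning on the factor still gives an upper bound for the maximal expected utility. The gap is the value of the information. As in \cite{abs}, it can be expressed in terms of initial capital. Values of information have been computed for specific utility functions in a number of other models (cf.\ e.g.\ \cite{pk,abs,chn}). We are not aware of any estimate in the setting of \cite{kmk}, where the value vanishes for power utility.

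In this paper we bound the gap from both sides for utility functions with relative risk aversion in $[p_1,p_2]$, where $0<p_1<p_2<\infty$. An \emph{insider} knows the path of the factor, starts with capital $1$ and ends with wealth at most $e^k$. Let $\Pi(k)$ be the capital that an ordinary investor needs to match her expected utility, in the worst case over all such insiders, utility functions and markets. Let $\Pi_c(k)$ be the same quantity for continuous prices. Holding cash gives $\Pi(k)\le e^k$. We prove that, for large $k$ and a constant $C$ depending only on $p_1,p_2$,
\begin{gather*}
k/C\le\Pi_c(k)\le Ck,\qquad \Pi(k)\le\exp(C\log^{10}k),\\
\Pi(k)\ge\exp\big(\tfrac1{20}\log^2k\big)\quad\text{if }p_1<1.
\end{gather*}
Hence the conditioning argument remains correct up to a factor $e^{o(k)}$ in capital, even in incomplete markets with arbitrary jumps. On the other hand, the error is unbounded however short the interval $[p_1,p_2]$ is. If $p_1<1$, jumps change its growth from linear to quasi-polynomial. We do not determine the exact power of $\log k$. For $p_1\ge1$ we leave open whether $\Pi$ grows faster than linearly.

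After describing the setup, we prove the upper bounds in Section 3. For continuous prices we use a static mixture of the portfolios from \cite{kmk}, in the spirit of Robbins \cite{robbins} and Cover \cite{cover}. With jumps, we freeze the ordinary investor's portfolio along one path and let the insider use it. This is a version of the decoupled tangent processes in \cite{kw}. Section 4 contains the examples behind the lower bounds. The one with jumps is inspired by online knapsack problems with advice (cf.\ \cite{bkkr}). The appendix provides the main tool for the general upper bound, namely an estimate for the probability that the decoupled version of a semimartingale ends close to the semimartingale itself.

Our notation follows \cite{js}. In particular, $\varphi\mal X$ is a stochastic integral, $L(X)$ is the set of integrands for $X$, the symbol $*$ denotes integration against a random measure, and $\E(X)$ is the stochastic exponential. We use the truncation function $h(x)=x1_{\{|x|\le1\}}$ in every dimension. Constants $C$ may change from line to line. They depend only on $p_1,p_2$, as does the meaning of ``large''.

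\section{Setup}

We work on a complete probability space with a filtration $\FF=(\mathscr F_t)_{t\in[0,T]}$ satisfying the usual conditions. Discounted prices $S^i=S^i_0\E(X^i)$, $i=1,\dots,d$, are strictly positive. By a \emph{market} we mean such a model, with arbitrary $d$ and $T$, which satisfies the two hypotheses of \cite{kmk}.

\begin{assumption}\label{a:1}
$S$ is a local martingale under some probability measure equivalent to $P$.
\end{assumption}

\begin{assumption}\label{a:2}
The characteristics of $X$ have densities $(b,c,K)$ with respect to time, called \emph{local characteristics}. There is a \emph{factor process} $y$ such that $X$ is a semimartingale with the same local characteristics in the filtration $\GG$ given by
$$\G_t=\bigcap_{s>t}\big(\mathscr F_s\vee\sigma(y_r:r\le T)\big),$$
and $(b,c,K)$ are $\G_0$-measurable.
\end{assumption}

For processes, $\G_0$-measurability refers to a $\G_0\otimes\mathscr B([0,T])$-measurable version. The continuous martingale part $X^c$ and the compensator $\nu$ of the jump measure $\mu$ of $X$ are the same in both filtrations. We use three known facts.
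\begin{enumerate}
\item[(F1)] A $\GG$-semimartingale with $\G_0$-measurable local characteristics has independent increments given $\G_0$. If it starts at $0$, its conditional law at time $T$ is infinitely divisible, with the integrated characteristics as triplet \cite[II.6.6]{js}.
\item[(F2)] If the exponential of such a process is a local martingale, it is a martingale \cite[Lemma A.1]{kmk}.
\item[(F3)] Assumption \ref{a:2} holds if $X=y_-\mal B$ for a matrix-valued semimartingale $y$ and an independent L\'evy process $B$ which together generate $\FF$ \cite[Lemma 2.3]{kmk}.
\end{enumerate}

Fix $0<p_1<p_2<\infty$. Let $\U$ be the set of $u\in C^2(0,\infty)$ with $u'>0$ and $p_1\le-xu''(x)/u'(x)\le p_2$. For $u\in\U$ we have
\begin{equation}\label{e:rra}
\lambda^{-p_2}u'(x)\le u'(\lambda x)\le\lambda^{-p_1}u'(x),\qquad x>0,\ \lambda\ge1.
\end{equation}
We set $u(0)=u(0+)$. An expected utility is $-\infty$ if the negative part is not integrable. By $\V(\FF)$ and $\V(\GG)$ we denote the nonnegative wealth processes $1+\varphi\mal S$ with $\varphi\in L(S)$ relative to the respective filtration.

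\begin{definition}
$\Pi(k)$ is the infimum of all $w\ge1$ with the following property. For every market, every $u\in\U$ and every $\til V\in\V(\GG)$ with $\til V_T\le e^k$, there is $V\in\V(\FF)$ such that
$$E(u(wV_T))\ge E(u(\til V_T)).$$
$\Pi_c(k)$ is defined likewise, using only markets with continuous $X$.
\end{definition}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The class $\U$ is invariant under $u\mapsto u(v\,\cdot)$ for $v>0$. Hence unit capital is no restriction.
\item For power utility one can take $w=1$ under the conditions of \cite[Theorem 3.1]{kmk}, because the proof given there applies to competitors from $\V(\GG)$ as well.
\item The cap $e^k$ only serves to measure the size of the problem. No bounds are imposed on the market. Section 4 shows that no finite $w$ works if the cap is dropped.
\end{enumerate}

\section{Compensating portfolios}

For $u\in\U$, the function $f(x):=(u')^{-1}(e^{-x})$ satisfies $1/p_2\le(\log f)'\le1/p_1$. This is all we need for continuous prices.

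\begin{theorem}\label{t:cont}
$\Pi_c(k)\le Ck$ for $k\ge1$.
\end{theorem}

\begin{proof}
\emph{Step 1}: Let $X$ be continuous. By Assumption \ref{a:1}, $b=c\lambda$ with $A:=\int_0^T\lambda^\top c\lambda\,dt<\infty$, where $\lambda=c^+b$ for the pseudoinverse $c^+$. Put $G=\lambda\mal X_T$ and $V^s=\E(s\lambda\mal X)\in\V(\FF)$, so that $V^s_T=\exp(sG-s^2A/2)$. This is the optimal wealth of \cite{kmk} for risk aversion $1/s$.

Let $Z=1/V^1_T$. Then $E(Z\til V_T|\G_0)\le1$ for all $\til V\in\V(\GG)$. Given $\G_0$, the law of $G$ is $N(A,A)$ under $P$ and $N(0,A)$ under $Z\cdot P$. Choose a $\G_0$-measurable $g$ such that $\xi:=f(G-g)$ satisfies $E(Z\xi|\G_0)=1$. Since $u'(\xi)$ is a $\G_0$-measurable multiple of $Z$, concavity yields
$$E(u(\til V_T)|\G_0)\le E(u(\xi)|\G_0),\qquad\til V\in\V(\GG).$$

\emph{Step 2}: Set $\sigma_-=1/p_2$, $\sigma_+=1/p_1$, $\delta=\sigma_+-\sigma_-$ and $\bar V=\delta^{-1}\int_{\sigma_-}^{\sigma_+}V^sds\in\V(\FF)$. We claim that
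\begin{equation}\label{e:dom}
\xi\le2V_T^{\sigma_-}+2V_T^{\sigma_+}+C(1+\delta^2A)\bar V_T.
\end{equation}
This is clear if $A=0$. Otherwise, let $n_A$ be the density of $N(0,A)$. The budget equation gives
$$1=\int f(G-g+z)n_A(G+z)\,dz\ge\xi\int\min(e^{\sigma_-z},e^{\sigma_+z})n_A(G+z)\,dz.$$
If $G/A\ge\sigma_+$, the part of the last integral over $z<0$ is at least $1/(2V^{\sigma_+}_T)$. If $G/A\le\sigma_-$, the part over $z>0$ is at least $1/(2V_T^{\sigma_-})$. In the remaining case, the integral is at least
$$e^{-G^2/2A}\int e^{-\delta|z|}n_A(z)\,dz\ge\frac{e^{-G^2/2A}}{C(1+\delta\sqrt A)},$$
whereas
$$\bar V_T=\frac{e^{G^2/2A}}{\delta}\int_{\sigma_-}^{\sigma_+}e^{-A(s-G/A)^2/2}ds\ge\frac{e^{G^2/2A}}{C(1+\delta\sqrt A)}.$$
This proves \eqref{e:dom}.

\emph{Step 3}: Consider the $\FF$-wealth process
$$1+2V^{\sigma_-}+2V^{\sigma_+}+C(1+2\delta^2p_2k)\bar V,$$
whose initial value is of order $k$. On $\{A\le2p_2k\}$ it ends above $\xi$. On the complement, we use that $u$ is an increasing convex function of the utility with constant risk aversion $p_2$. For the latter, the conditional certainty equivalent of $V_T^{\sigma_-}$ is $e^{A/2p_2}\ge e^k$. Jensen's inequality therefore gives $E(u(V^{\sigma_-}_T)|\G_0)\ge u(e^k)$. In both cases, the conditional expected utility is at least that of any $\til V\in\V(\GG)$ with $\til V_T\le e^k$.
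\end{proof}

Our main upper bound needs neither continuity nor completeness.

\begin{theorem}\label{t:main}
$\Pi(k)\le\exp(C\log^{10}k)$ for large $k$.
\end{theorem}

The proof requires some notation. A \emph{triple} $(\pi,\beta,Y)$ consists of $\rr^d$-valued predictable processes $\pi,\beta$ and a predictable function $Y>0$ on $\Omega\times[0,T]\times\rr^d$. We consider two conditions on its paths.
\begin{enumerate}
\item[(I)] $K(\{1+\pi^\top x\le0\})=0$ for almost all $t$, and the following are integrable over $[0,T]$:
\begin{gather*}
\pi^\top c\pi+\int1\wedge(\pi^\top x)^2K(dx),\qquad\pi^\top b+\int\big(h(\pi^\top x)-\pi^\top h(x)\big)K(dx),\\
\beta^\top c\beta+\int\big(1-\sqrt{Y(x)}\big)^2K(dx).
\end{gather*}
\item[(II)] For almost all $t$, the integral in
$$g:=b+c\beta-c\pi+\int\Big(\frac{Y(x)x}{1+\pi^\top x}-h(x)\Big)K(dx)$$
converges absolutely, and $(\eta-\pi)^\top g\le0$ for all $\eta\in\rr^d$ with $K(\{1+\eta^\top x<0\})=0$.
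\end{enumerate}
Since prices are positive, the vectors $\eta$ in (II) form a convex set containing $0$ and the unit vectors. It is therefore enough to check rational $\eta$.

If (I) holds a.s., then by \cite[III.6.30 and II.1.33]{js} we can define
$$V=\E(\pi\mal X),\qquad Z=\E\big(\beta\mal X^c+(Y-1)*(\mu-\nu)\big),\qquad R=(\log V,\log Z).$$
Suppose that, under some equivalent measure, $X$ has local characteristics
\begin{equation}\label{e:girsanov}
\Big(b+c\beta+\int h(Y-1)\,dK,\ c,\ YK\Big).
\end{equation}
Put $r(x)=(\log(1+\pi^\top x),\log Y(x))$. By It\^o's formula, $R$ then has diffusion matrix $(\pi,\beta)^\top c(\pi,\beta)$, its jump kernel is the image of $YK$ under $r$ (without the origin), and its drift is
$$\Big(\pi^\top(b+c\beta)-\tfrac12\pi^\top c\pi,\ \tfrac12\beta^\top c\beta\Big)+\int\Big(Yh(r)-(\pi^\top h,\,Y-1)\Big)dK.$$
Let $\varrho$ be the random infinitely divisible law on $\rr^2$ whose triplet is obtained by integrating these three objects over $[0,T]$. Note that $\varrho$ is a function of the paths of $(b,c,K)$ and $(\pi,\beta,Y)$ alone.

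\begin{lemma}\label{l:triple}
Let $(\pi,\beta,Y)$ be a $\GG$-predictable triple satisfying {\rm(I)} a.s.
\begin{enumerate}
\item If {\rm(II)} holds a.s.\ on $A\in\G_0$, then $E(Z_T\til V_T/V_T|\G_0)\le1$ on $A$ for all $\til V\in\V(\GG)$.
\item If the triple is $\G_0$-measurable, then $E(Z_T|\G_0)=1$, and $\varrho$ is the conditional law of $R_T$ given $\G_0$ under $Z_T\cdot P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Passing to $(1-\eps)\til V+\eps$, we may assume $\til V=\E(\eta\mal X)>0$. Then $K(\{1+\eta^\top x<0\})=0$ almost everywhere. By It\^o's formula, the stochastic logarithm of $Z\til V/V$ has drift rate $(\eta-\pi)^\top g$, which is nonpositive on $A$. So $1_AZ\til V/V$ is a nonnegative $\sigma$-supermartingale and hence a supermartingale, as in Step 4 of the proof of \cite[Theorem 3.1]{kmk}.

In the second case, $Z$ is a martingale by (F2). Under $Z_T\cdot P$, the process $X$ has local characteristics \eqref{e:girsanov} by Girsanov's theorem. The assertion now follows from (F1).
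\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix a market and $u\in\U$.

\emph{Step 1}: We begin with the insider. Let $\mathscr C$ be the closure in probability of the convex set of all $\zeta$ with $0\le\zeta\le\til V_T\wedge e^k$ for some $\til V\in\V(\GG)$. By the lemmas of Koml\'os and Fatou, $E(u(\cdot))$ has a maximizer $\xi\in\mathscr C$. It suffices to match $E(u(\xi))$, which is finite. By Fatou's lemma, the first part of Lemma \ref{l:triple} also holds with $\xi$ in place of $\til V_T$.

In view of \eqref{e:rra}, the quantities $u(x)-u(x/2)$, $xu'(x)$ and $u(2x)-u(x)$ agree up to constant factors. The last one is integrable at $x=\xi$, hence so are the others. We can therefore differentiate $E(u(\xi+\eps(\zeta-\xi)))$ at $\eps=0$ by monotone convergence. Since $u'(0+)=\infty$, this shows $\xi>0$. As $\mathscr C$ is stable under pasting on sets in $\G_0$, it also gives
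\begin{equation}\label{e:foc}
E(u'(\xi)\zeta|\G_0)\le M:=E(u'(\xi)\xi|\G_0),\qquad\zeta\in\mathscr C.
\end{equation}
Taking $\zeta=1$, we find $u'(e^k)\le E(M)<\infty$.

\emph{Step 2}: Next we choose the ordinary investor's portfolio. The function $\Psi(x)=\int_x^\infty u'(z)z^{-1}dz$ is convex and decreasing, and $u'/p_2\le\Psi\le u'/p_1$. By Assumption \ref{a:1}, the nonnegative random variables dominated by terminal values from $\V(\FF)$ form a convex set which is closed and bounded in probability (cf.\ \cite{ds,ks}). Hence some $V\in\V(\FF)$ minimizes $E(\xi\Psi(V_T))$. Differentiating as above, we obtain $V_T>0$ and
\begin{equation}\label{e:num}
E\big(\xi u'(V_T)V^*_T/V_T\big)\le\gamma:=E(\xi u'(V_T))<\infty,\qquad V^*\in\V(\FF).
\end{equation}
We will show that
\begin{equation}\label{e:goal}
\gamma\le\exp(C\log^{10}k)E(M).
\end{equation}
This implies the theorem. Indeed, for $w\ge1$, concavity and \eqref{e:rra} give
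$$u(wV_T)\ge u(2\xi)-2\xi u'(wV_T)\ge u(\xi)+2^{-p_2}\xi u'(\xi)-2w^{-p_1}\xi u'(V_T).$$
So $E(u(wV_T))\ge E(u(\xi))$ as soon as $w^{p_1}\ge2^{p_2+1}\gamma/E(M)$. For the proof of \eqref{e:goal} we may assume $\gamma\ge100E(M)$.

\emph{Step 3}: Define $\til P\sim P$ by $d\til P/dP=\xi u'(V_T)/\gamma$. Its $\FF$-density process has a stochastic logarithm with jumps greater than $-1$. By \cite[III.4.24]{js}, this local martingale is the sum of $\beta\mal X^c+(Y-1)*(\mu-\nu)$ and a part orthogonal to $X^c$ and $\mu$, where $Y>0$. By \cite[III.3.24]{js}, $X$ has local characteristics \eqref{e:girsanov} relative to $(\FF,\til P)$.

Assumption \ref{a:1} and $V_T>0$ imply $V=\E(\pi\mal X)$ for some $\pi\in L(X)$. Thus $(\pi,\beta,Y)$ is an $\FF$-predictable triple satisfying (I). From now on $Z$, $R$ and $\varrho$ refer to this triple.

Apply \eqref{e:num} to strategies that switch from $V$ to $V^*$ and back. It follows that $V^*/V$ is a $\til P$-supermartingale for every $V^*\in\V(\FF)$, i.e.\ $V$ is the num\'eraire portfolio under $\til P$. By \cite[Section 3]{kk}, this means that the $\til P$-drift rates of all these ratios are nonpositive. For rational $\eta$, consider the portfolio that equals $(\eta+\pi)/2$ where $K(\{1+\eta^\top x<0\})=0$ and $\pi$ elsewhere. The drift condition for these portfolios is (II), with absolute convergence following from the cases where $\eta$ is zero or a unit vector. Lemma \ref{l:triple} now yields
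\begin{equation}\label{e:defl}
E(Z_T\xi/V_T|\G_0)\le1.
\end{equation}

\emph{Step 4}: We apply the results of the appendix under $\til P$. Both $1/V$ and
$$1/Z=\E\Big(-\beta\mal\big(X^c-\textstyle\int_0^\cdot c\beta\,dt\big)+(1/Y-1)*(\mu-Y\nu)\Big)$$
are $\til P$-supermartingales. On $\{V_T>e^k\}$ we have $u'(V_T)\le u'(\xi)$, and therefore
$$\til P(V_T>e^k)\le E(M)/\gamma\le1/100.$$
Moreover, $\til P(V_T<e^{-k})\le e^{-k}$, and off this event $d\til P/dP\le e^ku'(e^{-k})/u'(e^k)\le e^{(1+2p_2)k}$. Together with $E(Z_T)\le1$, this gives
$$\til P\big(\log Z_T>(2+2p_2)k\big)\le2e^{-k}.$$
Hence Lemma \ref{l:size} applies to both coordinates of $R$ with $a=(2+2p_2)k$. For large $k$, the event $\Omega_{k^2}$ of Lemma \ref{l:ball} thus has $\til P$-probability at least $9/10$. Consequently, for some $L=C\log^{10}k$, the event
\begin{equation}\label{e:good}
\Omega^*:=\big\{V_T\le e^k,\ \varrho(\{x:|x-R_T|\le L\})\ge e^{-L}\big\}
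\end{equation}
satisfies $\til P(\Omega^*)\ge1/2$.

\emph{Step 5}: The key estimate is
\begin{equation}\label{e:key}
M\ge\kappa\,\frac{V_Tu'(V_T)}{Z_T}\quad\text{a.s.\ on }\Omega^*,\qquad\text{where }\kappa:=2^{-1-p_2}e^{-(3+2p_2)L}.
\end{equation}
To prove it, we freeze the triple. A product measurable function depends on $\omega$ only through countably many random variables. So $\pi,\beta,Y,V_T,Z_T$ can be written as Borel functions of $(\vartheta(\omega),t,x)$ for a single $\rr^{\mathbb N}$-valued random variable $\vartheta$. Each $\theta\in\rr^{\mathbb N}$ then yields a deterministic triple and two positive numbers $v,z$, which take the place of $V_T,Z_T$.

Let $\mathscr A$ be the set of all $(\omega,\theta)$ for which these data, combined with $(b,c,K)(\omega)$, satisfy (I), (II), the two inequalities in \eqref{e:good} (with $\varrho$ well defined), and
$$M(\omega)<\kappa vu'(v)/z.$$
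By Assumption \ref{a:2}, $\mathscr A\in\G_0\otimes\mathscr B(\rr^{\mathbb N})$. Since $\G_0$ is complete, the projection $A$ of $\mathscr A$ on $\Omega$ belongs to $\G_0$, and $\mathscr A$ has a $\G_0$-measurable section over $A$ (cf.\ \cite{sb}). Almost every $\omega\in\Omega^*$ violating \eqref{e:key} satisfies $(\omega,\vartheta(\omega))\in\mathscr A$. It is therefore enough to show $P(A)=0$.

The section provides $\G_0$-measurable $v,z$ and a $\G_0$-measurable triple, which we set equal to $(0,0,1)$ off $A$. Let $V',Z',R'$ be the associated processes, and let $P'=Z_T'\cdot P$. On $A$, Lemma \ref{l:triple} and Markov's inequality give
$$P'\big(|R_T'-(\log v,\log z)|\le L\,\big|\,\G_0\big)\ge e^{-L},\qquad P'(\xi>2e^LV_T'|\G_0)\le e^{-L}/2.$$
With conditional $P'$-probability at least $e^{-L}/2$, we therefore have
$$V_T'\wedge e^k\ge e^{-L}v,\qquad\xi\le2e^{2L}v,\qquad Z_T'\le e^Lz.$$
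Now insert $\zeta=V_T'\wedge e^k\in\mathscr C$ into \eqref{e:foc}. Almost surely on $A$, we get
$$M\ge E_{P'}\Big(\frac{u'(\xi)(V_T'\wedge e^k)}{Z_T'}\,\Big|\,\G_0\Big)\ge\frac{e^{-L}}2\,(2e^{2L})^{-p_2}u'(v)\,\frac{e^{-L}v}{e^Lz}=\kappa\,\frac{vu'(v)}z.$$
By the definition of $\mathscr A$, this forces $P(A)=0$.

\emph{Step 6}: Since $M$ is $\G_0$-measurable, \eqref{e:defl} and \eqref{e:key} imply
$$E(M)\ge E(MZ_T\xi/V_T)\ge\kappa E\big(1_{\Omega^*}\xi u'(V_T)\big)=\kappa\gamma\til P(\Omega^*)\ge\kappa\gamma/2.$$
This is \eqref{e:goal}.
\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The portfolio in Theorem \ref{t:cont} depends neither on $u\in\U$ nor on the law of the factor. If the mean-variance tradeoff $A$ is bounded by a constant $a$, then \eqref{e:dom} shows that capital $C(1+a)$ suffices to superreplicate the insider's optimal wealth, without any cap.
\item We have not tried to optimize the exponent $10$. Any improvement in Lemma \ref{l:ball} carries over to Theorem \ref{t:main}. By Theorem \ref{t:poisson} below, that lemma is therefore false for exponents less than $2$.
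\end{enumerate}

\section{Examples}

Both lower bounds use one risky asset and finitely many scenarios. The factor is $y=y^J$, where $y^j$, $j\in\J$, are distinct deterministic step functions. The random index $J$ takes each value with positive probability and is independent of the driving L\'evy process. These two generate the market as in (F3). For $V\in\V(\FF)$, we write $V^j$ for the process $V$ in scenario $j$, viewed as a functional of the driver. If $y^i=y^j$ on $[0,t)$, then $V^i=V^j$ on $[0,t]$. The families $(V^j)$ that can occur do not depend on the law of $J$.

Given $1/p_2\le\sigma_-<\sigma_+\le1/p_1$, put $\sigma=(\sigma_-+\sigma_+)/2$ and $\delta=\sigma_+-\sigma_-$. We define $u\in\U$ by
\begin{equation}\label{e:f}
u'(f(x))=e^{-x},\qquad f(x)=\frac1{e^{-\sigma_-x}+e^{-\sigma_+x}}\le e^{\sigma x-\delta|x|/2}.
\end{equation}
Let $q=\max(1/2,1-p_1)$ and $m=q/(1-q)\ge1$. The next lemma makes precise that an ordinary investor who must fund each scenario separately needs about $|\J|$ times the insider's capital.

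\begin{lemma}\label{l:lower}
Suppose that the market in scenario $j$ is complete with state price density $Z_j$. Let $v,\bar v,\lambda_j>0$ and $D\ge1$ be constants. Let $\xi_j,\chi_j>0$ be functionals of the driver such that $u(\xi_j)$ is integrable and the following hold.
\begin{enumerate}
\item $u'(\xi_j)=\lambda_jZ_j$ and $v_j:=E(Z_j\xi_j)\in[v/D,v]$.
\item $E(u(\xi_j)-u(\xi_j\wedge\bar v))\le\lambda_jv_j/2$.
\item $\sum_jE(Z_j\chi_jV^j_T)\le1$ for all $V\in\V(\FF)$.
\item $E(Z_j\xi_j\chi_j^{-m})\le Dv$.
\end{enumerate}
Then $\Pi(k)\ge|\J|/(4D^3)$ whenever $e^k\ge1+\bar v/v$. If $X$ is continuous, the same holds for $\Pi_c(k)$.
\end{lemma}

\begin{proof}
Choose $P(J=j)$ proportional to $1/\lambda_j$. Assumption \ref{a:1} holds with density $Z_J$. An insider with capital $v$ can replicate $\xi_J\wedge\bar v$ and keep the remainder in cash, ending with at most $\bar v+v\le e^kv$. Suppose that $E(u(wvV_T))\ge E(u(\xi_J\wedge\bar v))$ for some $V\in\V(\FF)$. Since $p_1\ge1-q$, integration of \eqref{e:rra} gives
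$$u(x)-u(\xi)\le\xi u'(\xi)\frac{(x/\xi)^q-1}q,\qquad x\ge0,\ \xi>0.$$
By Conditions 1 and 2,
$$0\le\sum_j\Big(\frac1qE\big(Z_j(wvV_T^j)^q\xi_j^{1-q}\big)-\frac{v_j}q+\frac{v_j}2\Big).$$
The random variable in the expectation equals $(wvZ_j\chi_jV^j_T)^q(Z_j\xi_j\chi_j^{-m})^{1-q}$. H\"older's inequality and Conditions 3 and 4 therefore yield
$$\frac{|\J|v}{2D}\le(wv)^q(|\J|Dv)^{1-q}.$$
As $q\ge1/2$, it follows that $w\ge|\J|/(4D^3)$.
\end{proof}

\subsection*{A risk premium of unknown duration}

Let $W$ be a standard Brownian motion and $X=\int_0^\cdot y_tdt+W$ with $y=1_{[0,J)}$. These generalized Black-Scholes models already show that Theorem \ref{t:cont} is sharp.

\begin{theorem}\label{t:bs}
$\Pi_c(k)\ge k/C$ for large $k$.
\end{theorem}

\begin{proof}
Take $\sigma_-=1/p_2$ and $\sigma_+=1/p_1$. For large $z$ let
$$\J=\{j\in\mathbb N:\sigma\le z/\sqrt j\le\sigma+\delta/4\},\qquad T=\max\J.$$
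Then $|\J|\ge z^2/C$, $T\le Cz^2$ and $\min\J\ge T/4$. Let $Q$ be the measure under which $B_t=W_t+t$ is a Brownian motion on $[0,T]$. Scenario $j$ is complete with $Z_j=e^{-B_j+j/2}$, which is the density of $Q$ up to time $j$. Put
$$x_j=B_j-z\sqrt j,\qquad\xi_j=f(x_j),\qquad\lambda_j=e^{z\sqrt j-j/2}.$$
We check the conditions of Lemma \ref{l:lower}.

\emph{Conditions 1 and 2}: Clearly $u'(\xi_j)=\lambda_jZ_j$. The $Q$-density of $x_j$ is
$$(2\pi j)^{-1/2}\exp\big(-z^2/2-xz/\sqrt j-x^2/2j\big),$$
and $f(x)e^{-xz/\sqrt j}\le e^{-\delta|x|/4}$ by \eqref{e:f}. If $v$ is a suitable constant multiple of $e^{-z^2/2}/z$, we thus have
\begin{equation}\label{e:cost}
v/C\le E_Q(\xi_j)\le E_Q\big(\xi_je^{\delta|x_j|/8}\big)\le v.
\end{equation}
Let $\bar v=f(2T)$. Since $u'(\bar v)\le1=\lambda_jZ_je^{x_j}$ and $x-x^2/2j\le0$ for $x\ge2T$,
$$E(u(\xi_j)-u(\xi_j\wedge\bar v))\le\lambda_jE_Q\big(\xi_je^{x_j}1_{\{x_j>2T\}}\big)\le C\lambda_jve^{-\delta T/2}.$$
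For large $z$ this is at most $\lambda_jv_j/2$.

\emph{Condition 3}: With $\eps=\min(\delta/24,\sigma/6)/m$, set
$$H_j=1+\sum_{i\in\J,\,i\le j}e^{-\eps|x_i|},\qquad\chi_j=e^{-\eps|x_j|}/H_j^2.$$
These weights are adapted, and $\sum_j\chi_j\le1$ because $\chi_j\le1/H_{j-1}-1/H_j$. Let $V\in\V(\FF)$ and let $V^*$ be its version in the longest scenario. Then $V^j=V^*$ on $[0,j]$, and $V^j$ is a $P$-supermartingale afterwards. Therefore
$$\sum_jE(Z_j\chi_jV_T^j)\le E_Q\Big(\sum_j\chi_jV^*_j\Big)\le1.$$
The last inequality is optional sampling for the nonnegative $Q$-supermartingale $V^*$ at a randomized stopping time.

\emph{Condition 4}: Let $j,j-l\in\J$ with $l\ge0$, and put $\theta=1-l/j\in[1/4,1]$. Under $Q$ and given $x_j$, the variable $x_{j-l}$ is Gaussian with variance at most $l$ and mean
$$\theta x_j-z\sqrt j(\sqrt\theta-\theta)\le|x_j|-\sigma l/3.$$
Hence the conditional $L^{2m}$-norm of $e^{\eps x_{j-l}}$ is at most
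$$\exp(\eps|x_j|-\eps\sigma l/3+m\eps^2l)\le\exp(\eps|x_j|-\eps\sigma l/6).$$
Minkowski's inequality gives $E_Q(H_j^{2m}|x_j)\le Ce^{2m\eps|x_j|}$. So $E_Q(\chi_j^{-m}|x_j)\le Ce^{\delta|x_j|/8}$, and Condition 4 follows from \eqref{e:cost}.

Since $\log(1+\bar v/v)\le Cz^2$, we may take $z^2=k/C$ in Lemma \ref{l:lower}.
\end{proof}

\subsection*{A Poisson model with improving bets}

Let $N$ be a standard Poisson process on $[0,1]$ and
$$X=N-\int_0^\cdot y_tdt$$
for a factor with values in $(0,1]$. Then $y$ is the jump intensity under the martingale measure, so a short interval on which $y$ is small is a favourable bet on a jump. We arrange such bets in $r$ groups. To reach the level where her risk aversion rises, the insider has to win one bet from each group. Within a group, the bets improve until they stop being offered. Only the last one is worthwhile, and the ordinary investor does not know which one is the last.

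\begin{theorem}\label{t:poisson}
If $p_1<1$, then $\Pi(k)\ge\exp(\frac1{20}\log^2k)$ for large $k$.
\end{theorem}

\begin{proof}
\emph{Step 1}: Choose $\max(1,1/p_2)<\sigma_-<\sigma_+=1/p_1$. The relative risk aversion of $u$ is at most $1/\sigma_-<1$. We can thus normalize $u(0)=0$, and then $0\le u(x)\le Cxu'(x)$. Let $r$ be large, $n=2^r$ and $\J=\{1,\dots,n\}^r$. For $1\le i\le r$ and $1\le l\le n$, define
$$w_i=2^{i-1}n^4,\qquad a_{il}=l\cdot n-n^3,\qquad g_{il}=(w_i+a_{il})/\sigma>0.$$
Let $I_{il}$ be consecutive left-closed, right-open intervals of length $e^{g_{il}-w_i}$, arranged in lexicographic order. They fit into $[0,1]$ because $\sigma>1$. In scenario $j=(j_1,\dots,j_r)$, we call $I_{il}$ \emph{active} if $l\le j_i$. We set $y^j=e^{-g_{il}}$ on each active $I_{il}$ and $y^j=1$ elsewhere.

Write $N_{il}$ for the number of jumps in $I_{il}$. Scenario $j$ is complete with
$$Z_j=\exp\Big(\int_0^1(1-y^j_t)dt-G_j\Big),\qquad G_j=\sum_{i}\sum_{l\le j_i}g_{il}N_{il}.$$
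Under $Z_j\cdot P$, the active $N_{il}$ are independent Poisson variables with means $e^{-w_i}$. Put
$$\xi_j=f\Big(G_j-\sum_ig_{ij_i}\Big),\qquad v=\exp\Big(-\sum_iw_i\Big),\qquad\bar v=1.$$
Then $u'(\xi_j)=\lambda_jZ_j$ for a constant $\lambda_j$. Let $A_j$ be the event that, for every $i$, we have $N_{ij_i}=1$ and $N_{il}=0$ for $l<j_i$. On this event $\xi_j=1/2$, so
\begin{equation}\label{e:main}
v/4\le E(Z_j\xi_j1_{A_j})\le v/2.
\end{equation}

\emph{Step 2}: We claim that
\begin{equation}\label{e:rest}
E(Z_j\xi_j1_{A_j^c})\le ve^{-n/2}.
\end{equation}
Consider a configuration of the active $N_{il}$ other than $A_j$, with $s$ jumps in total. Set
$$\Delta w=\sum w_iN_{il}-\sum_iw_i,\qquad\Delta a=\sum a_{il}N_{il}-\sum_ia_{ij_i}.$$
Its probability under $Z_j\cdot P$ is at most $ve^{-\Delta w}$. By \eqref{e:f}, it contributes at most $ve^{\alpha}$ to the expectation, where
$$\alpha=\Delta a-\frac\delta{2\sigma}|\Delta w+\Delta a|.$$
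We show $\alpha\le-sn$ if $s>r$, and $\alpha\le-n$ otherwise.
\begin{itemize}
\item If $s>r$, then $\alpha\le\Delta a\le-s(n^3-n^2)+rn^3\le-sn$.
\item If $s\le r$ and $\Delta w\ne0$, then $|\Delta w|\ge n^4$ and $|\Delta a|\le rn^3$. Hence $\alpha\le-n$.
\item If $s\le r$ and $\Delta w=0$, the configuration writes $2^r-1$ as a sum of at most $r$ powers of two. Merging equal powers shortens such a sum, so only the binary expansion is possible. Thus each group has exactly one jump, say in $I_{il_i}$ with $l_i\le j_i$. It follows that $\alpha\le\Delta a=-n\sum_i(j_i-l_i)\le-n$.
\end{itemize}
There are at most $(rn)^s$ configurations with $s$ jumps. Since $n=2^r$, summation gives \eqref{e:rest} for large $r$.

Now let $\chi_j=(1_{A_j}+|\J|^{-1})/2$. Condition 1 of Lemma \ref{l:lower} follows from \eqref{e:main} and \eqref{e:rest}. So does Condition 2, because $u(\xi_j)-u(\xi_j\wedge1)\le C\lambda_jZ_j\xi_j1_{A_j^c}$. Condition 4 holds with $D=2^{m+1}$, because $|\J|^me^{-n/2}=2^{mr^2}e^{-n/2}\le1$.

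\emph{Step 3}: It remains to check Condition 3. Let $V\in\V(\FF)$, and let $U^j$ be the product of $V^j$ and the density process of $Z_j$. Each $U^j$ is a nonnegative supermartingale in the filtration of $N$ and starts at $1$. Two of them coincide on $[0,t]$ if the factor paths coincide on $[0,t)$.

We let the jumps select the scenario. Let $\hat\jmath_i$ be the first $l$ with $N_{il}\ge1$, or $n$ if there is none. Denote by $t_0<t_1<\cdots$ the endpoints of all the intervals, including $0$ and $1$. The path of $y^{\hat\jmath}$ on $[0,t_{s+1})$ is determined by the path of $N$ on $[0,t_s]$. Consequently $(U^{\hat\jmath}_{t_s})_s$ is again a supermartingale. Since $A_j\subset\{\hat\jmath=j\}$, we obtain
$$\sum_jE(Z_j1_{A_j}V_1^j)\le E(U_1^{\hat\jmath})\le1.$$
Together with $E(U_1^j)\le1$, this gives Condition 3.

Finally, $\log(1+\bar v/v)\le n^5$. For $r=\lfloor\frac15\log_2k\rfloor$, Lemma \ref{l:lower} yields $\Pi(k)\ge2^{r^2}/C$. The assertion follows since $25\log2<20$.
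\end{proof}

\appendix
\section{Appendix}

Here we prove the two lemmas used in Step 4 of the proof of Theorem \ref{t:main}. They hold on any filtered probability space, and all constants are absolute. We write $\mu^R$ for the jump measure of a semimartingale $R$ and $\nu^R$ for its compensator.

\begin{lemma}\label{l:size}
Let $R$ be a real-valued semimartingale with $R_0=0$ such that $e^{-R}$ is a supermartingale. Suppose $P(R_T>a)\le1/100$ for some $a\ge1$. Then, with probability at least $19/20$,
$$\sup_t|\Delta R_t|\le a+10\qquad\text{and}\qquad\langle R^c\rangle_T+(1\wedge x^2)*\nu^R_T\le Ca.$$
\end{lemma}

\begin{proof}
Let $\tau=\inf\{t:R_t>a+5\}$. The supermartingale property gives $P(\inf_tR_t<-5)\le e^{-5}$ and $P(\tau\le T)\le1/100+e^{-5}$. Off these two events, the jumps are bounded by $a+10$.

Write the supermartingale $H=e^{-R}+e^{-a-5}$ as $H_0\E(N)$, where $N$ is a local supermartingale. Since $\log(H/H_0)\ge-a-6$, localization yields
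$$E\Big(\tfrac12\langle N^c\rangle_T+\sum_{t\le T}\big(\Delta N_t-\log(1+\Delta N_t)\big)\Big)\le a+6.$$
Up to time $\tau$ we have $dN^c=-\theta\,dR^c$ and $\Delta N=\theta(e^{-\Delta R}-1)$, where $\theta=e^{-R_-}/H_-\in[1/2,1]$. Hence $\langle R^c\rangle+(1\wedge x^2)*\nu^R$ has expectation at most $Ca$ at time $\tau\wedge T$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:ball}
Let $R$ be an $\rr^2$-valued semimartingale with $R_0=0$ which admits local characteristics. Let $(B,\Sigma,\Lambda)$ be their integrals over $[0,T]$, and let $\varrho$ be the random infinitely divisible law with this triplet. For large $k$, put
$$\Omega_k=\Big\{\operatorname{tr}\Sigma+\int1\wedge|x|^2\,\Lambda(dx)\le k,\ \sup_t|\Delta R_t|\le k\Big\}$$
and $L=C\log^{10}k$. Then
$$\varrho(\{x:|x-R_T|\le L\})\ge e^{-L}$$
holds on $\Omega_k$, except on an event of probability at most $1/10$.
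\end{lemma}

The difficulty is that $\varrho$ may have arithmetic structure, which moreover depends on the path. We describe this structure by a maximal dissociated set of frequencies, a standard device in additive combinatorics (cf.\ \cite{chang}). Splitting a L\'evy measure into a structured part and a remainder of polylogarithmic mass is reminiscent of Arak's theorems on concentration functions (cf.\ \cite{az}).

\begin{proof}
\emph{Step 1}: Let $\ell=\log k$, $n=\lceil k^3\rceil$ and $\Theta=\{2j/n:j\in\zz^2,\ |j|_\infty\le n^2\}$. By the binomial theorem,
\begin{equation}\label{e:kernel}
F(x):=\big(\cos(x^1/n)\cos(x^2/n)\big)^{2n^2}=\sum_{\theta\in\Theta}\hat F_\theta\,e^{i\theta^\top x},
\end{equation}
where $x^1,x^2$ are the coordinates of $x$, $\hat F_\theta\ge0$, $\sum\hat F_\theta=1$ and $\hat F_0\ge1/(4n^2)$. Moreover, $0\le F\le1$, and $F(x)\le e^{-|x|^2}$ for $|x|_\infty\le n$. For a constant $C_1\ge1$ to be chosen below, set
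$$r_0=\lceil20\ell\rceil,\qquad D=C_1\ell^2,\qquad\delta=\frac1{8r_0},\qquad\eps=\frac\delta{8D}.$$
Let $[s]$ denote the representative of $s$ modulo $2\pi$ in $(-\pi,\pi]$. With every list $\theta_1,\dots,\theta_r\in\Theta$ we associate the set
$$\Gamma=\{x:|x|\le k,\ |[\theta_j^\top x]|\le\eps\text{ for }j\le r\}$$
and the $\rr^{r+2}$-valued maps
$$Ux=(\theta_1^\top x,\dots,\theta_r^\top x,x/k^2),\qquad\phi(x)=([\theta_1^\top x],\dots,[\theta_r^\top x],x/k^2)1_\Gamma(x).$$
Note that $|\phi|_\infty\le\eps$ and that $\phi(x)=Ux$ near $0$. For $a\in\rr^{r+2}$, put
$$\Phi=UR^c_T+\phi*(\mu^R-\nu^R)_T,\qquad\kappa(a)=\tfrac12a^\top U\Sigma U^\top a+\int(e^{a^\top\phi}-1-a^\top\phi)\,d\Lambda.$$

Consider the following statements, for all lists of length $0\le r\le r_0$.
\begin{enumerate}
\item[(a)] $a^\top\Phi-\kappa(a)\le D$ for each $a$ in the grid $\{a\in n^{-3}\zz^{r+2}:|a|_1\le k\}$.
\item[(b)] $R$ has at most $2\Lambda(\Gamma^c)+D$ jumps in $\Gamma^c$.
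\item[(c)] For each half-open unit lattice square $Q$ meeting $\{|x|\le k\}$: if $R$ has a jump in $Q\setminus\Gamma$, then $\Lambda(Q\setminus\Gamma)\ge e^{-D}$.
\item[(d)] If $R$ has no jump in $\{|x|>k\}$, then $\Lambda(\{|x|>k\})\le D$.
\end{enumerate}
Each single instance fails with probability at most $e^{-D}$. For (a), this is because $\exp(a^\top\Phi-\kappa(a))$ is the terminal value of a positive local martingale starting at $1$. For the others, let $N$ count the jumps in question and let $A$ be its compensator, which is continuous. For (b) and (d), use the local martingales $e^{N-(e-1)A}$ and $1_{\{N=0\}}e^A$. For (c), stop $N-A$ when $A$ reaches $e^{-D}$.

There are at most $e^{C\ell^2}$ instances, with $C$ independent of $C_1$. We choose $C_1$ so that they hold simultaneously with probability at least $9/10$. For the rest of the proof, fix $\omega\in\Omega_k$ for which they do.

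\emph{Step 2}: We build a list greedily, starting from the empty one. Given the current list, let
$$\psi(\theta)=\int_\Gamma(1-\cos\theta^\top x)\,\Lambda(dx).$$
If some $\theta\in\Theta$ with $\psi(\theta)\le10\ell$ is not of the form
\begin{equation}\label{e:span}
\theta=s_1\theta_1+\dots+s_r\theta_r,\qquad s_j\in\{-1,0,1\},
\end{equation}
we append it. By construction, the $2^r$ subset sums of the list are distinct. Hence $2^r\le(2rn^2+1)^2$, and the procedure stops with $r\le r_0$. From now on all notation refers to the final list, for which every $\theta\in\Theta$ with $\psi(\theta)\le10\ell$ has the form \eqref{e:span}.

Each step removes $\Lambda$-mass at most $10\ell/(1-\cos\eps)$ from $\Gamma$. Since $\eps$ is of order $\ell^{-3}$, (d) gives
\begin{equation}\label{e:bad}
\Lambda(\Gamma^c)\le C\ell^8.
\end{equation}

\emph{Step 3}: On an auxiliary space with measure $P_0$, take a centered Gaussian vector $G'$ with covariance $\Sigma$ and an independent Poisson random measure $\mu'$ with intensity $\Lambda$. The L\'evy-It\^o representation gives a random vector $R'$ with law $\varrho$. Comparing it with the canonical representation of $R$, we find
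\begin{equation}\label{e:split}
R'-R_T=H+\int_{\Gamma^c}x\,\mu'(dx)-(x1_{\Gamma^c})*\mu^R_T,
\end{equation}
where
$$H=G'+\int_\Gamma x\,d(\mu'-\Lambda)-R^c_T-(x1_\Gamma)*(\mu^R-\nu^R)_T.$$
The vector $\Phi'=UG'+\int\phi\,d(\mu'-\Lambda)$ has cumulant generating function $\kappa$, and the last two coordinates of $\Phi'-\Phi$ are $H/k^2$. Furthermore,
\begin{equation}\label{e:mod}
\theta_j^\top H-(\Phi'-\Phi)^j\in2\pi\zz,\qquad j\le r.
\end{equation}
Indeed, $(\theta_j^\top x-[\theta_j^\top x])1_\Gamma$ is bounded, vanishes near $0$ and takes values in $2\pi\zz$, and its two compensators cancel.

\emph{Step 4}: We tilt $P_0$ so that the mean of $\Phi'$ is close to $\Phi$. Let $a$ maximize $a^\top\Phi-\kappa(a)-\delta|a|_1$ over the grid in (a). Comparison with $0$ shows $\delta|a|_1\le D$. Thus the neighbours of $a$ in $n^{-3}\zz^{r+2}$ belong to the grid. For $a'$ on the segments joining them to $a$, we have $|a'^\top\phi|\le1/4$ and hence $\partial_j^2\kappa(a')\le Cn^2k$. Comparison with the neighbours now gives
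\begin{equation}\label{e:mean}
|\nabla\kappa(a)-\Phi|_\infty\le\delta+Ck/n\le2\delta.
\end{equation}
Define $P_a$ by $dP_a/dP_0=\exp(a^\top\Phi'-\kappa(a))$. Under $P_a$, the vector $\Phi'$ has mean $\nabla\kappa(a)$, the covariance of $G'$ is unchanged, and $\mu'$ is an independent Poisson random measure with intensity $e^{a^\top\phi}\Lambda$. Using $(e^s-1)^2\le4(se^s-e^s+1)$ for $|s|\le1/4$, together with (a) and \eqref{e:mean}, we get
\begin{equation}\label{e:chi}
\log E_0\big((dP_a/dP_0)^2\big)=\kappa(2a)-2\kappa(a)\le4\big(a^\top\nabla\kappa(a)-\kappa(a)\big)\le12D.
\end{equation}

\emph{Step 5}: We claim that $\operatorname{Re}E_a(e^{i\theta^\top H})\ge-k^{-7}$ for all $\theta\in\Theta$. If $\psi(\theta)>10\ell$, the modulus is at most $\exp(-e^{-1/4}\psi(\theta))\le k^{-7}$. Otherwise, write $\theta$ as in \eqref{e:span} and put $s=(s_1,\dots,s_r,0,0)$. By \eqref{e:mod}, $e^{i\theta^\top H}=e^{is^\top(\Phi'-\Phi)}$. By the L\'evy-Khintchine formula, its $P_a$-expectation has argument
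$$s^\top(\nabla\kappa(a)-\Phi)+\int\big(\sin(s^\top\phi)-s^\top\phi\big)e^{a^\top\phi}d\Lambda.$$
The first term is at most $2r_0\delta=1/4$ in absolute value. On $\Gamma$ we have $|s^\top\phi|\le r_0\eps\le1$, and therefore
$$|\sin(s^\top\phi)-s^\top\phi|\le r_0\eps(1-\cos s^\top\phi)=r_0\eps(1-\cos\theta^\top x).$$
So the second term is at most $20r_0\eps\ell\le1/4$ in absolute value. The real part is thus positive, which proves the claim. In view of \eqref{e:kernel},
$$E_a(F(H))\ge\frac1{4n^2}-k^{-7}.$$

Under $P_a$, each coordinate of $H/k^2$ is infinitely divisible, and its mean, variance and jump sizes are bounded by $1$. Its exponential moments of order $\pm1$ are hence bounded, so $P_a(|H|_\infty>n)\le Ce^{-k}$. The decay of $F$ now implies $P_a(|H|\le\ell)\ge k^{-7}$ for large $k$. By the Cauchy-Schwarz inequality and \eqref{e:chi},
\begin{equation}\label{e:H}
P_0(|H|\le\ell)\ge k^{-14}e^{-12D}.
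\end{equation}

\emph{Step 6}: The jumps outside $\Gamma$ are matched one by one. By (b) and \eqref{e:bad}, $R$ has $J\le C\ell^8$ of them. Consider the event that $\mu'$ has exactly as many points in each set $Q\setminus\Gamma$ as $R$ has jumps there, and no other points in $\Gamma^c$. By (c), its $P_0$-probability is at least
$$e^{-\Lambda(\Gamma^c)}e^{-DJ}/J!\ge e^{-C\ell^{10}}.$$
It is independent of $H$. If it occurs and $|H|\le\ell$, then \eqref{e:split} gives $|R'-R_T|\le\ell+\sqrt2J$. Combined with \eqref{e:H}, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abs} J.~Amendinger, D.~Becherer and M.~Schweizer. A monetary value for initial information in portfolio optimization. \emph{Finance Stoch.}, 7:29--46, 2003.
\bibitem{az} T.~Arak and A.~Zaitsev. Uniform limit theorems for sums of independent random variables. \emph{Proc. Steklov Inst. Math.}, 174, 1988.
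\bibitem{bkkr} H.-J.~B\"ockenhauer, D.~Komm, R.~Kr\'alovi\v{c} and P.~Rossmanith. The online knapsack problem: advice and randomization. \emph{Theoret. Comput. Sci.}, 527:61--72, 2014.
\bibitem{cr} A.~\v{C}ern\'y and J.~Ruf. On integrability of local utility maximizing strategies. arXiv:2610.17915, 2026.
\bibitem{chang} M.-C.~Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.}, 113:399--419, 2002.
\bibitem{chn} K.~Colaneri, S.~Herzel and M.~Nicolosi. The value of knowing the market price of risk. arXiv:1909.07837, 2019.
\bibitem{cover} T.~Cover. Universal portfolios. \emph{Math. Finance}, 1:1--29, 1991.
\bibitem{ds} F.~Delbaen and W.~Schachermayer. The fundamental theorem of asset pricing for unbounded stochastic processes. \emph{Math. Ann.}, 312:215--250, 1998.
\bibitem{gr} P.~Grandits and T.~Rheinl\"ander. On the minimal entropy martingale measure. \emph{Ann. Probab.}, 30:1003--1038, 2002.
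\bibitem{js} J.~Jacod and A.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, Berlin, second edition, 2003.
\bibitem{kmk} J.~Kallsen and J.~Muhle-Karbe. Utility maximization in models with conditionally independent increments. \emph{Ann. Appl. Probab.}, 20:2162--2177, 2010. (Numbering as in the arXiv version of November 2009.)
\bibitem{kk} I.~Karatzas and C.~Kardaras. The num\'eraire portfolio in semimartingale financial models. \emph{Finance Stoch.}, 11:447--493, 2007.
\bibitem{ks} D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950, 1999.
\bibitem{kw} S.~Kwapie\'n and W.~Woyczy\'nski. \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser, Boston, 1992.
\bibitem{mossin} J.~Mossin. Optimal multiperiod portfolio policies. \emph{J. Business}, 41:215--229, 1968.
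\bibitem{pk} I.~Pikovsky and I.~Karatzas. Anticipative portfolio optimization. \emph{Adv. Appl. Probab.}, 28:1095--1122, 1996.
\bibitem{robbins} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 41:1397--1409, 1970.
\bibitem{sb} M.-F.~Sainte-Beuve. On the extension of von Neumann-Aumann's theorem. \emph{J. Funct. Anal.}, 17:112--129, 1974.
\end{thebibliography}

\end{document}
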